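# Lower bounds for approximating the weighted p-centre in normed spaces

Claude

*Autonomous unpublished manuscript*

The weighted p-centre problem can be approximated within a factor 2 in any metric space. We show that in the Euclidean plane it is NP-hard to approximate within 1.944, and that for every norm in two or more dimensions it is NP-hard to approximate within 1.853. In two cases we show that 2 is exactly the best constant, unless P = NP. One is the Euclidean plane with centres restricted to the given points. The other is $\ell_q$ with unrestricted centres, where q is any sufficiently large finite constant and the dimension is part of the input. All these results use unequal weights.

*weighted p-centre problem \* hardness of approximation \* normed space*

## 1. Introduction

Let V be a finite set of points in a metric space $(X,d)$, each with a weight $w(v)>0$. The weighted p-centre problem asks for $x_1,\dots,x_p\in X$ minimizing

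$$F=\max_{v\in V}\ \min_{1\le i\le p} w(v)\,d(v,x_i). \tag{1.1}$$

Denote the minimum by $F_0$, and the ratio of the largest weight to the smallest by α. We call the problem *τ-hard* if it is NP-hard to find centres with $F\le\tau F_0$. Throughout, p is part of the input.

Dyer and Frieze [5] gave a greedy heuristic with ratio $\min(3,1+\alpha)$. Plesník [13] obtained ratio 2 for all weights, by an argument needing only the triangle inequality. In general metric spaces no smaller ratio is possible unless P = NP [10]. The setting which [5] singles out as being of practical interest, however, is the Euclidean plane.

There the known lower bound is 1.822, proved for equal weights by Feder and Greene [6] and by Mentzer [12], and still quoted as the best available in [4]. We know of no larger bound for unequal weights. (The figure 1.93 also appears in the literature, for instance in [2]. We understand it to refer to centres restricted to V.) For the $\ell_1$ and $\ell_\infty$ norms the threshold is exactly 2 [6], but those constructions depend on flat faces of the unit ball. One might therefore hope that a round unit ball allows a substantially better heuristic.

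We show that, with weights, it does not. In Section 2 we prove that the Euclidean planar problem is 1.944-hard, so that Plesník's guarantee is within 3% of the best possible. We also give a bound valid for every norm, and show that 2 is best possible in the Euclidean plane when centres must lie in V. As in [6], we represent the edges of a planar graph by chains of points. The new idea is to let the weights grow geometrically away from each junction of chains. This gains a first-order amount of room at the junction, at only a second-order cost along the chain.

In Section 3 we prove that 2 is exactly the threshold in $\ell_q$, in unbounded dimension, for all sufficiently large finite q, although these spaces are uniformly convex. That construction is different, and rests on the parity of long cycles. We do not reach 2 for the Euclidean norm with unrestricted centres.

Call $r(v)=1/w(v)$ the *radius* of v, and call u and v *ρ-separated* if

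$$d(u,v)\ge\rho\,(r(u)+r(v)). \tag{1.2}$$

By the triangle inequality, no centre is at weighted distance less than ρ from two such points. This is the only geometric fact we use about arbitrary centres. Our lower bounds on $F_0$ therefore hold in every metric space containing V.

## 2. A planar construction

Fix $1<\rho<2$. A *ρ-taper* is a sequence $1=a_0\ge a_1\ge\dots\ge a_m=a_{m+1}>0$, with $m\ge1$, in which each term is at least half its predecessor and

$$(\rho-1)(a_{i-1}+a_{i+1})\le 2a_i\qquad(1\le i\le m). \tag{2.1}$$

We always write $s=a_1$. Put

$$\rho(t)=1+\frac{2t}{1+t^2}=\frac{(1+t)^2}{1+t^2},$$

which is increasing for $0<t<1$.

**Lemma 1.** *If $\frac12\le t<1$, there are $\rho(t)$-tapers with s arbitrarily close to t.*

**Proof.** Take $a_i=(t^i+t^{2m-i})/(1+t^{2m})$ for $0\le i\le m$. These numbers decrease, and $a_{i+1}\ge ta_i$. Note that $t+1/t=2/(\rho(t)-1)$. For $1\le i<m$ we have $a_{i-1}+a_{i+1}=(t+1/t)a_i$. For $i=m$ we have $a_{m-1}+a_m\le2a_{m-1}=(t+1/t)a_m$. Thus (2.1) holds. Finally $a_1\to t$ as $m\to\infty$. □

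A *junction* is a triple of vectors $e_1,e_2,e_3$ in a normed plane, having the origin in the interior of their convex hull. Write $R_i=\|e_i\|$. A pair $(x,r)$ of positive numbers has

- *type 1* if $r=1$ and $x\ge1$;
- *type 2* if $r=s$ and $x\ge2+s$;
- *type 3* if $r\le1$ and $x\ge2+2s+r$.

These will describe the position and radius of the first, second and later points of a chain. We say that the taper *fits* the junction if

$$\|xe_i-ye_j\|\ge\rho\,(rR_i+r'R_j) \tag{2.2}$$

whenever $i\ne j$, the pair $(x,r)$ has type 2 or 3, and $(y,r')$ has any of the three types.

**Lemma 2.** *Suppose that a ρ-taper fits a junction in a normed plane. Then, for every $\tau<\rho$, the problem is τ-hard in every normed space containing that plane, with α bounded by a constant.*

**Proof.** It is NP-complete to decide whether a planar graph G of maximum degree 3 has a vertex cover of size at most k [9]. We may assume that G has no isolated vertices. In polynomial time, G can be drawn in a square grid of polynomial size, with its edges as internally disjoint grid paths [15].

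*The chains.* Let N be a large even constant. The *even chain* is the sequence $r_1,r_2,\dots$ given by

$$a_0,\dots,a_{m-1},\ \underbrace{a_m,\dots,a_m}_{N},\ a_{m-1},\dots,a_0 .$$

The *odd chain* has $N+1$ middle terms instead. In both chains, every three consecutive terms satisfy (2.1). Let L be twice the sum of the even chain, and let $\mu=L/(L+2a_m)$. Then $\mu\to1$ as $N\to\infty$.

*The layout.* Consider the tiling of the plane by convex hexagons in which the edges leaving a node are alternately $Le_1,Le_2,Le_3$ and their negatives. We call this the honeycomb. Contracting its edges parallel to $e_3$ gives the square grid. Lift the drawing of G to the honeycomb, including a contracted edge whenever the drawing uses edges at both its ends. Since degrees are at most 3, the result is a subdivision of G.

On the path representing each edge of G, give one honeycomb edge the odd chain and all the others the even chain. Cut each of these honeycomb edges into *pieces*, with lengths proportional to the terms of its chain. If the edge is parallel to $e_i$, its hth piece has length $2r_hR_i$ or $2\mu r_hR_i$. Place a point of V, with radius $r_hR_i$, at the midpoint of this piece.

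The pieces are the edges of a triangle-free graph G′, in which each edge e of G has become a path of odd length $2k_e+1$. Subdividing an edge twice raises the vertex cover number by exactly one. Hence G has a cover of size at most k if and only if G′ has one of size at most $p=k+\sum_e k_e$. Centres placed at such a cover give $F\le1$.

*Separation.* We claim that the midpoints of two pieces with no common endpoint are μρ-separated. There are three cases.

(a) The pieces are the hth and the lth on one honeycomb edge, with $l\ge h+2$. The distance between their midpoints is at least

$$\mu R_i\{r_h+r_l+2(r_{h+1}+\dots+r_{l-1})\}.$$

It suffices that $2(r_{h+1}+\dots+r_{l-1})\ge(\rho-1)(r_h+r_l)$. If $l=h+2$, this is (2.1). Otherwise it follows from $2r_{h+1}\ge r_h$ and $2r_{l-1}\ge r_l$.

(b) The pieces lie on two honeycomb edges with a common node. Up to a common sign, their midpoints have positions $\mu xe_i$ and $\mu ye_j$ relative to the node, and their radii are $rR_i$ and $r'R_j$. Each of $(x,r)$ and $(y,r')$ has type 1, 2 or 3 according as its piece is the first, the second or a later one from the node. The pieces are not both first, so (2.2) gives the claim.

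(c) The pieces lie on disjoint honeycomb edges. Their distance is then at least cL, where $c>0$ depends only on the junction. The radii are at most $\max_i R_i$, so the claim holds for large N.

Now suppose that p centres achieve $F<\mu\rho$. The pieces served by any one centre meet pairwise. Since G′ is triangle-free, they have a common vertex,and so G′ has a cover of size at most p. It is therefore NP-hard to distinguish $F_0\le1$ from $F_0\ge\mu\rho$. Choose N so that $\mu\rho>\tau$.

It remains to make the data rational. All the points are lattice translates of a fixed finite set of points. Make the lattice rational by a linear map close to the identity, and then round this finite set and its weights. Both bounds on $F_0$ change by arbitrarily little. □

Let $t^*=0.7102\ldots$ be the unique positive root of

$$t^5+6t^4+10t^3+t=6,$$

and let $\rho^*=\rho(t^*)=1.9441\ldots$.

**Theorem 1.** *For every $\tau<\rho^*$, the weighted p-centre problem in the Euclidean plane is τ-hard, with α bounded by a constant depending only on τ.*

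**Proof.** Take unit vectors $e_i$ at angles of 120°, so that

$$\|xe_i-ye_j\|^2=x^2+xy+y^2 .$$

We check (2.2).

(a) Neither pair has type 1. Then $x\ge3r$ and $y\ge3r'$, so the distance is at least $\frac{\sqrt3}{2}(x+y)>2(r+r')$.

(b) The types are 3 and 1. The distance is at least $x+y/2\ge\frac52+2s+r\ge2(r+1)$, because $s\ge\frac12$ and $r\le1$.

(c) The types are 2 and 1. Then (2.2) holds provided that

$$s^2+5s+7\ge\rho^2(1+s)^2. \tag{2.3}$$

With $s=t$ and $\rho=\rho(t)$, strict inequality in (2.3) reads

$$(t^2+5t+7)(1+t^2)^2>(1+t)^6 .$$

On expansion this becomes $t^5+6t^4+10t^3+t<6$. Thus, for each t with $\frac12\le t<t^*$, Lemma 1 provides a $\rho(t)$-taper which fits the junction. Apply Lemma 2 with t close to $t^*$. □

Modest weights already give most of the effect. For $\rho=1.9$, conditions (2.1) and (2.3) are satisfied by

$$1,\quad0.79,\quad0.75,$$

for which $\alpha=4/3$. For $\rho=1.94$ they are satisfied by

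$$1,\quad0.717,\quad0.525,\quad0.4,\quad0.326,\quad0.293,$$

for which $\alpha<3.5$.

No taper does better than $\rho^*$ at this junction. Indeed, for $\rho=\rho(t)$, condition (2.1) can be written

$$a_{i+1}-ta_i\le(a_i-ta_{i-1})/t.$$

Since $a_{m+1}-ta_m>0$, this forces $s>t$. As $(s^2+5s+7)/(1+s)^2$ is decreasing, (2.3) then fails for all $t\ge t^*$.

**Theorem 2.** *Fix any norm on $\mathbb R^D$, where $D\ge2$. The weighted p-centre problem for this norm is τ-hard for every $\tau<(7+\sqrt{17})/6=1.8538\ldots$.*

**Proof.** Adding a small multiple of the Euclidean norm changes all distances by a factor close to 1. We may therefore assume that the norm is strictly convex.

In any plane through the origin, let $u_1u_2u_3$ be a triangle of largest area in the unit ball. The line through $u_i$ parallel to the opposite side supports the ball. Hence there is a linear functional $f_i$ of norm 1 on the plane with $f_i(u_i)=1$ and $f_i(u_j)=-\beta_i$ for both $j\ne i$. Strict convexity gives $\beta_i<1$.

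The barycentric coordinates of the origin are $\lambda_i=\beta_i/(1+\beta_i)$. They are less than $\frac12$ and sum to 1, so they are positive, and any two sum to more than $\frac12$. Since $\lambda/(1-\lambda)$ is convex and increasing, we have, for $i\ne j$,

$$\beta_i>0,\qquad \beta_i+\beta_j\ge\tfrac23 .$$

Take $e_i=R_iu_i$, where $R_i=\sqrt{\rho-\beta_i}$. The inequality of the means gives $R_iR_j\le\rho-\frac13$. Applying $f_i$ and $f_j$ gives

$$\|xe_i-ye_j\|\ge\max\{xR_i+\beta_iyR_j,\ \ yR_j+\beta_jxR_i\}. \tag{2.4}$$

We show that a ρ-taper fits whenever $(\rho-1)(1+s)\le\frac43$.

(a) Neither pair has type 1. Average the two terms in (2.4) with weights proportional to $1-\beta_j$ and $1-\beta_i$. The result is

$$\frac{1-\beta_i\beta_j}{2-\beta_i-\beta_j}(xR_i+yR_j)\ \ge\ \frac{2+\beta_i+\beta_j}{4}(xR_i+yR_j)\ \ge\ 2(rR_i+r'R_j),$$

since $x\ge3r$ and $y\ge3r'$.

(b) The pair $(y,r')$ has type 1. Whether $(x,r)$ has type 2 or type 3,

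$$x-\rho r\ge2-(\rho-1)s\ge\rho-\tfrac13\ge R_iR_j .$$

Hence the first term in (2.4) is at least $\rho rR_i+(R_i^2+\beta_i)R_j=\rho(rR_i+R_j)$.

With $s=t$ and $\rho=\rho(t)$, the inequality $(\rho-1)(1+s)<\frac43$ is equivalent to $t^2+3t<2$. Let t increase to $(\sqrt{17}-3)/2$, which exceeds $\frac12$. Then $\rho(t)\to(7+\sqrt{17})/6$, and Lemmas 1 and 2 give the result. □

The heuristics of [5] and [13] choose their centres from V. If this is made a requirement, the same layout gives an exact answer without any taper. The construction is then close to the one used in [6] for prescribed candidate sites.

**Theorem 3.** *If centres must lie in V, the weighted p-centre problem in the Euclidean plane is τ-hard for every $\tau<2$, even when $\alpha=2$.*

**Proof.** Use the 120° honeycomb with all $a_i=1$, and add the vertices of G′ to V, each with radius 2. Every vertex of G′ lies in any given vertex cover or is adjacent to it. A cover of size p therefore gives $F\le1$.

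Conversely, consider the midpoints at distance less than $2\mu$ from a centre in V. If the centre is a vertex of G′, they belong to pieces incident with it. If the centre is a midpoint, then either it is the only one, or they all belong to pieces meeting at one honeycomb node. Thus $F<2\mu$ yields a vertex cover of G′ of size at most p. Take μ close to 1, and round the data as before. □

## 3. A parity construction

Consider a gently curving cycle of $2m+1$ points, each of radius 1, at spacing 2. It needs $m+1$ centres, even if weighted distances of almost 2 are allowed. One centre has only one point of the cycle to serve, and can step aside to do other work. We shall offer it four jobs. An exact solution can do any one of them. An approximate solution can do several, but not all four. We first need a problem for which this weak distinction is enough.

Let there be variables with values in $\{1,2,3,4\}$. A *literal* $(z,i)$ asserts that the variable z has value i, and a *clause* is a set of literals on distinct variables. The *incidence graph* joins each clause to its variables.

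**Lemma 3.** *For systems of clauses whose incidence graph has degree at most a suitable absolute constant, and no cycle shorter than 12, it is NP-hard to distinguish the following cases.*

*(i) Some assignment makes at least one literal true in every clause.*

*(ii) Every assignment makes all the literals true in some clause.*

**Proof.** We use the following standard consequence of the PCP theorem [1] and parallel repetition [14], in the bounded-degree form of [8]. There are a finite alphabet Σ and a constant Δ for which the following task is NP-hard. We are given a graph with degrees between 1 and Δ, and a set of allowed pairs in $\Sigma\times\Sigma$ for each edge. We must decide whether some labelling of the vertices satisfies all the edges, or every labelling satisfies fewer than one ninth of them.

We encode labels by the long code of [3]. Introduce a variable $(A,g)$ for each vertex A and each map $g:\Sigma\to\{1,2,3,4\}$. For a function M assigning a value in $\{1,2,3,4\}$ to every such g, put

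$$U(M)=\{a\in\Sigma:\ g(a)\ne M(g)\text{ for all }g\}.$$

Then $|U(M)|\le3$, since some g takes all four values on any four given labels.

For each edge AB, and each pair M, M′ such that $U(M)\times U(M')$ contains no allowed pair, form a clause. It consists of the literals $((A,g),M(g))$ and $((B,g),M'(g))$ for all g. The incidence graph has bounded degree.

Given a satisfying labelling, assign to $(A,g)$ the value $g(a)$, where a is the label of A. For each clause just formed, the label of A is outside $U(M)$ or that of B is outside $U(M')$. So (i) holds.

Conversely, suppose that (ii) fails for some assignment, and let $M_A(g)$ be its value at $(A,g)$. Every edge AB then has an allowed pair in $U(M_A)\times U(M_B)$. Choosing each label at random from its set satisfies at least one ninth of the edges on average. Hence (ii) holds in the second case of the labelling problem.

It remains to remove short cycles. We adapt a well-known random construction (see [7]), applying it only to an object of constant size. Colour the incidence graph with boundedly many colours, so that distinct nodes within distance 2 receive different colours. The *kind* of a clause is its own colour together with the set of colours of its variables.

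For a large constant N, and each kind with h variable colours, we choose a set of tuples in $\{1,\dots,N\}^h$, with entries indexed by those colours. Form an auxiliary graph by joining each tuple x of each kind to the nodes $(\gamma,x_\gamma)$, where γ runs over its h colours. We require two properties:

- the auxiliary graph has no cycle shorter than 12;
- for each kind, every product of h subsets of $\{1,\dots,N\}$, each of size at least $N/4$, contains a chosen tuple.

To obtain these, choose each tuple independently with probability $N^{1-h+1/12}$. The expected number of cycles of length $2l<12$ is $O(N^{l/12})=o(N)$. There are at most $2^{hN}$ products of each kind, so by Chernoff's bound, with high probability, each contains $\Omega(N^{13/12})$ chosen tuples. Delete one tuple from each short cycle. The resulting object can be fixed once and for all.

Now replace each variable by N copies. Replace each clause by one copy for each chosen tuple of its kind, using the copies of its variables named by that tuple. Degrees remain bounded. The new incidence graph maps to the auxiliary graph injectively on every neighbourhood, so it has no cycle shorter than 12.

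Case (i) is clearly preserved. In case (ii), take any assignment to the copies, and give each original variable the value most frequent among its copies. Some original clause has all its literals true. By the second property, so does one of its copies. □

**Theorem 4.** *There is a constant $q_0$ such that, for every fixed real $q\ge q_0$ and every $\tau<2$, the weighted p-centre problem in $\ell_q$, with the dimension part of the input, is τ-hard. Two distinct weights suffice, with $\alpha<1.52$.*

**Proof.** Take a system as in Lemma 3, and fix ρ with $\tau<\rho<2$. Form a graph Γ with the following nodes and edge lengths.

- For each variable z there is a two-way infinite path $v(z,j)$, $j\in\mathbb Z$, with edges of length 2.
- For $1\le i\le4$, a node $c(z,i)$ is joined to $v(z,i)$ by an edge of length 0.95.
- Each clause is a node, joined to $c(z,i)$ by an edge of length 1.5 for each of its literals $(z,i)$.

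Let $\Gamma^*$ be obtained by contracting each infinite path to a single node z. It has bounded degree.

*Coordinates.* For each z we define 17 functions on the nodes of Γ. The first is

$$\psi_z(y)=\max\{0,\ 6-d_{\Gamma^*}(y,z)\}.$$

The others are $\phi_{z,\sigma}$, for $\sigma\in\{-1,1\}^4$. The value of $\phi_{z,\sigma}$ is

$$2j-5\ \text{ at }v(z,j),\qquad 2i-5+0.95\sigma_i\ \text{ at }c(z,i),$$

and it is $2i-5+2.45\sigma_i$ at each clause containing $(z,i)$.

To define it elsewhere, delete z and the four nodes $c(z,i)$ from $\Gamma^*$. In what remains, two clauses containing z are at distance at least 15. For each step from one clause to another has length at least 3, and four or fewer steps would give an incidence cycle of length at most 10. Let the value at each of these clauses, which has modulus at most 5.45, decay to zero at unit rate with distance in the remaining graph. Set the function to zero everywhere else.

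Each function changes along an edge of Γ by at most the length of that edge. Since $\Gamma^*$ has bounded degree, at most K of the functions change along any one edge, where $K\ge16$ is an absolute constant. Choose $q_0$ so that $K^{1/q_0}\le1.01$, and use the functions as coordinates in $\ell_q$.

No edge is then stretched by a factor greater than 1.01. Along the path of z only the 16 coordinates $\phi_{z,\sigma}$ change. This path therefore lies on a straight line, with spacing 2r, where $r=16^{1/q}\le1.01$.

*The cycles.* Add one further coordinate for each z, equal to zero at all the nodes so far. Keep the points $v(z,j)$ with $-5\le j\le10$. We complete them to a cycle in the plane spanned by their line and the new axis.

Use a curve consisting of two parallel segments joined by semicircles, with the retained points at the middle of one segment. Place further points along the curve, so that there are $2m+1$ in all, and consecutive arcs have $\ell_q$-length at most 2r and nearly equal to 2r. As the curve is magnified, the ratio of chord to arc tends uniformly to 1 on arcs of bounded length. For a large enough curve, non-consecutive points are therefore at least $2\rho r$ apart, and the added points are at distance at least 10 from $v(z,1),\dots,v(z,4)$. We use the same cycle for every z. Its size depends only on q and ρ, and every function $\psi_{z'}$ is constant on it.

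Let V consist of the points of the cycles, with radius r, and the clauses, with radius $R=1.515$. Let p be $m+1$ times the number of variables. Non-consecutive points of a cycle are ρ-separated. We have

$$4r\le4.04,\qquad 2(r+R)\le5.05,\qquad 4R=6.06,$$

so the following pairs are 2-separated.

(a) Points on the cycles of two different variables z and z′. Their coordinates $\psi_z$ differ by at least 4.9.

(b) A point on the cycle of z and a clause not containing z. Their coordinates $\psi_z$ differ by at least 5.45.

(c) A clause containing $(z,i)$ and a point on the cycle of z other than $v(z,i-1)$, $v(z,i)$, $v(z,i+1)$. For a retained point, a suitable $\phi_{z,\sigma}$ differs by at least 6.45. For an added point, the distance is at least $10-1.01\times2.45>7$.

(d) Two clauses containing $(z,i)$ and $(z,i')$ respectively, where $i<i'$. If $\sigma_i=-1$ and $\sigma_{i'}=1$, then $\phi_{z,\sigma}$ differs by at least 6.9.

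*Case (i).* If z has value i, put one centre at $c(z,i)$. This is within r of $v(z,i)$, and within R of every clause containing $(z,i)$. Divide the other 2m points of the cycle into consecutive pairs, and put a centre at the midpoint of each pair. Thus $F_0\le1$.

*Case (ii).* Suppose that p centres achieve $F<\rho$. Say that a centre serves the points at weighted distance less than ρ from it. By (a), a centre serves points of at most one cycle, and it serves at most two of them. Each cycle needs $m+1$ centres. Hence exactly $m+1$ centres belong to each cycle, and none is left over.

Call $(z,i)$ *active* if a centre belonging to the cycle of z serves a clause containing $(z,i)$. Suppose that all four literals of z were active. By (d), four different centres would be responsible. By (c), these would serve no points of the cycle except $v(z,0),\dots,v(z,5)$. At most $6+2(m-3)=2m$ points of the cycle would then be served, which is one too few.

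We may therefore assign to each variable an inactive value. By (ii), some clause consists entirely of inactive literals. But by (b), a centre serving this clause belongs to the cycle of one of its variables, and so makes one of its literals active. This contradiction shows that $F_0\ge\rho$.

Finally, each point has boundedly many nonzero coordinates, drawn from a fixed finite set. The data can therefore be rounded to rationals with an arbitrarily small effect on the two bounds. □

## 4. Comments and conclusions

Assume that P ≠ NP. Together with [13], Theorems 3 and 4 show that the best constant ratio is exactly 2 in the settings they cover. For the weighted problem in the Euclidean plane, or in any Euclidean space of higher dimension, it lies between 1.944 and 2. Dyer and Frieze [5] suggested improving their solution by solving smaller centre problems within its clusters, or by trying several starting points. By Theorem 1, no polynomial-time refinement of this or any other kind can guarantee a ratio of 1.944 for arbitrary weights in the plane.

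The restriction on dimension in Theorem 2 is necessary. On a line, and more generally on a tree, the weighted problem can be solved exactly in polynomial time [11].

Theorem 4 is not a consequence of the closeness of $\ell_q$ to $\ell_\infty$. Comparing the two norms in the plane gives only the bound $2^{1-1/q}$, which is less than 2 for every finite q. In Theorem 4, by contrast, q is fixed before τ. Thus uniform convexity alone cannot be the basis of a ratio below 2 for the weighted problem. The constant $q_0$ produced by our proof is very large, and we have not tried to estimate it.

Two questions are left open. We have not determined the exact threshold for the Euclidean norm with unrestricted centres. The remark following Theorem 1 shows that a different taper alone will not raise our bound. Also, both constructions depend on unequal weights, and we obtain no new bound for the unweighted problem.

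## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems", *J. ACM* **45**, 501–555 (1998).

[2] S. Bandyapadhyay, Z. Friggstad and R. Mousavi, "Parameterized approximation algorithms for k-center clustering and variants", arXiv:2112.10195.

[3] M. Bellare, O. Goldreich and M. Sudan, "Free bits, PCPs, and nonapproximability – towards tight results", *SIAM J. Computing* **27**, 804–915 (1998).

[4] L. Blank, K. Bringmann, P. Chalermsook, Karthik C. S., B. Kolbe, H. Le and G. van Wordragen, "Fine-grained complexity of continuous Euclidean k-center", arXiv:2603.28265 (2026).

[5] M.E. Dyer and A.M. Frieze, "A simple heuristic for the p-centre problem", *Oper. Res. Letters* **3**, 285–288 (1985).

[6] T. Feder and D.H. Greene, "Optimal algorithms for approximate clustering", in: *Proceedings of the 20th ACM Symposium on Theory of Computing*, 434–444 (1988).

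[7] T. Feder and M.Y. Vardi, "The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory", *SIAM J. Computing* **28**, 57–104 (1998).

[8] U. Feige, "A threshold of ln n for approximating set cover", *J. ACM* **45**, 634–652 (1998).

[9] M.R. Garey and D.S. Johnson, "The rectilinear Steiner tree problem is NP-complete", *SIAM J. Appl. Math.* **32**, 826–834 (1977).

[10] W.L. Hsu and G.L. Nemhauser, "Easy and hard bottleneck location problems", *Discrete Appl. Math.* **1**, 209–216 (1979).

[11] O. Kariv and S.L. Hakimi, "An algorithmic approach to network location problems I: The p-centers", *SIAM J. Appl. Math.* **37**, 513–538 (1979).

[12] S.G. Mentzer, "Approximability of metric clustering problems", manuscript, 1988.

[13] J. Plesník, "A heuristic for the p-center problem in graphs", *Discrete Appl. Math.* **17**, 263–268 (1987).

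[14] R. Raz, "A parallel repetition theorem", *SIAM J. Computing* **27**, 763–803 (1998).

[15] R. Tamassia and I.G. Tollis, "Planar grid embedding in linear time", *IEEE Trans. Circuits and Systems* **36**, 1230–1234 (1989).
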